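\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{\bf When Shape-Preserving Principal Components Attain the Karhunen--Lo\`eve Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Positive, monotone or convex trajectories can lose their shape when their Karhunen--Lo\`eve expansion is truncated. Convex and geodesic principal component analysis force the fits to obey the constraint, and we study how much accuracy this costs. Suppose that the constrained quantity (the trajectory, its slope or its curvature) has a bounded ratio of largest to smallest value. We show that in the size-shape geometry of Kundu and M\"uller the cost in the rate is then at most logarithmic. If $K$ ordinary components leave variance $O(K^{-r})$ unexplained, then $K$ shape-preserving components leave $O(K^{-r}\log^{r+1}K)$. No further smoothness is needed, and nothing is assumed about eigenfunctions or scores. Under the ratio condition and a second moment condition, the same holds in $L^2$ for monotone and for convex trajectories. For positive trajectories in $L^2$ there is a threshold. If $r\ge1$, the rate is retained up to logarithms under a weak continuity condition. For every $r<1$ it can be lost, even under that condition and for trajectories bounded above and away from zero. Our main inequality for the size-shape geometry is sharp up to logarithmic factors. For positive Lipschitz trajectories bounded above and away from zero, we also construct the components from noisy discrete measurements and bound the error for a new subject.
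\end{abstract}

\noindent\textit{Keywords:} convexity, geodesic principal components, monotonicity, positivity, size-shape decomposition.

\section{Introduction}

Functional principal component analysis (FPCA) summarizes a random trajectory by the first $K$ terms of its Karhunen--Lo\`eve expansion. No other affine space of dimension $K$ gives a smaller mean squared error (Hsing and Eubank, 2015). Many trajectories obey a shape constraint: activity profiles are positive and growth curves increase. Their truncated expansions need not obey it. Transforming the data to a linear space (Petersen and M\"uller, 2016) restores the constraint, but changes the metric in which the error is minimized. These difficulties led Kundu and M\"uller (2024) to split a trajectory into a Euclidean size and a distributional shape, and to compare shapes in the Wasserstein metric. They develop means and regression in this geometry. They do not return to dimension reduction, where the difficulty arose. Can a low-dimensional linear model respect the constraint and still be as accurate as FPCA?

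The relevant models are intersections of the constraint set with an affine space. They were introduced by Bigot et al.\ (2017) as convex principal components, which in the Wasserstein space of an interval are geodesic principal components. These authors note that convex and ordinary components agree when all ordinary fits satisfy the constraint, and that useful conditions for this seem hard to find. Cazelles et al.\ (2018) compare the two methods numerically. Campbell and Wong (2024) give algorithms and consistency results, and show that the explained variation tends to one, without a rate. Xu et al.\ (2026) give statistical rates for unconstrained PCA in the tangent space. One can also project an ordinary fit onto the constraint set (Pegoraro and Beraha, 2022). This does not increase the error, but the fits then no longer lie in a convex set of dimension $K$.

Related questions arise outside statistics. Konovalov and Leviatan (2003) determine shape-preserving widths of Sobolev classes, and DeVore et al.\ (2026) compare several constrained Kolmogorov widths with the ordinary ones. These are worst-case quantities. Algorithms for entrywise nonnegative low-rank approximation are studied by Song and Ng (2020) and Budzinskiy (2023). We know of no earlier theorem showing that geodesic principal components inherit the rate of the covariance eigenvalues for a general class of distributions.

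Let $R_K$ be the variance left unexplained by FPCA, and let $G_K\ge R_K$ be its counterpart for the best shape-preserving model of dimension $K$. Our main assumption is that the constrained derivative has a bounded ratio of largest to smallest value along each trajectory. For positive data, Kundu and M\"uller's assumptions already imply this. Under it we prove that, in the size-shape geometry,
\[
R_K=O(K^{-r})\quad\Longrightarrow\quad G_K=O(K^{-r}\log^{r+1}K)\qquad\text{for every }r>0 .
\]
The result covers positivity, monotonicity and constraints of every higher order. This includes convexity, which Kundu and M\"uller list as a direction for future work. With a second moment condition, the implication also holds in $L^2$ for monotone and convex data. It fails for positive data in $L^2$: for every $r<1$, $G_K$ can decay more slowly than any power of $K$. So positive trajectories that satisfy the same assumption have a Karhunen--Lo\`eve rate theorem in the size-shape geometry and none in $L^2$.

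The proof has two steps. The first compresses the tail of the expansion so that the residual is small in a weighted maximum norm. This uses the random projection argument known from entrywise low-rank approximation (Srebro and Shraibman, 2005; Alon et al., 2013), with a weight built from the eigenfunctions in the spirit of Krieg and Ullrich (2021). The second step interpolates the compressed curve at knots that are spaced widely enough for the residual not to reverse the shape. Logarithmically many knot sets serve all trajectories.

Section \ref{s:model} sets up the two geometries, and Section \ref{s:main} states the approximation results. Section \ref{s:est} treats noisy discrete observations. Section \ref{s:sharp} shows in what sense the main inequality is sharp, and Section \ref{s:disc} discusses what remains open. All proofs are in the Appendix.

\section{Modeling Shape-Constrained Functional Data}\label{s:model}

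\subsection{Size and shape}

Let $Y$ be a random function on $[0,1]$ with $Y^{(k)}>0$ almost everywhere and $Y^{(k)}$ integrable. For $k\ge1$ we take $Y^{(k-1)}$ to be absolutely continuous. The orders $k=0,1,2$ correspond to positive, monotone and convex data.

\begin{definition}
The size of $Y$ is $\xi=(Y(0),\dots,Y^{(k-1)}(0),\tau)\in\R^{k+1}$, where $\tau=\int_0^1Y^{(k)}$. The shape of $Y$ is the density $f=Y^{(k)}/\tau$, with distribution function $F$ and quantile function $Q$.
\end{definition}

For $k=0,1$ this is the decomposition of Kundu and M\"uller (2024). The pair $\Psi(Y)=(\xi,Q)$ determines $Y$ through Taylor's formula. With $\|\cdot\|$ the norm of $L^2[0,1]$, the size-shape metric is
\[
d^2(Y_1,Y_2)=|\xi_1-\xi_2|^2+\|Q_1-Q_2\|^2 .
\]
The last term is the squared Wasserstein distance between the shapes. Put
\[
\kappa(Y)=\operatorname{ess\,sup}Y^{(k)}\big/\operatorname{ess\,inf}Y^{(k)} .
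\]
We use the following conditions.
\begin{itemize}
\item[(R1)] There is a constant $\kappa$ such that $\kappa(Y)\le\kappa$ almost surely.
\item[(R2)] The random variable $\kappa(Y)$ has finite moments of all orders.
\end{itemize}
For positive data, (R1) follows from assumption (S0) of Kundu and M\"uller, that $0<\kappa_0\le Y\le\kappa_1$. For monotone data it is an additional restriction, which excludes plateaus. The weaker condition (R2) holds, for example, when $\log Y^{(k)}$ is a Gaussian process with continuous paths.

\subsection{Shape-preserving components}

We represent $Y$ by an element $X$ of a closed convex subset $\cC$ of a Hilbert space, in one of two ways.
\begin{itemize}
\item \textit{Size-shape geometry.} Here $X=\Psi(Y)$ and $\cC=\R^k\times[0,\infty)\times\cQ$, where $\cQ\subset L^2[0,1]$ is the set of nondecreasing functions with values in $[0,1]$.
\item \textit{$L^2$ geometry.} Here $X=Y$, and $\cC$ is the cone of nonnegative, nondecreasing or convex functions, for $k=0,1,2$ respectively.
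\end{itemize}
We always assume that $X$ has a finite second moment. Let $\mu$ be its mean and $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of its covariance operator. These depend on the geometry.

\begin{definition}
The variances left unexplained by $K$ ordinary and by $K$ shape-preserving components are
\[
R_K=\sum_{j>K}\lambda_j,\qquad G_K=\inf_{\dim V\le K}\E\dist^2\bigl(X,(\mu+V)\cap\cC\bigr),
\]
where $V$ ranges over linear subspaces.
\end{definition}

Thus $G_K$ is the optimal value of global convex PCA (Bigot et al., 2017), and $G_K\ge R_K$. In the size-shape geometry it is the optimal value of geodesic PCA centered at the Fr\'echet mean.

Throughout, $K,m\ge1$ are integers and $M=2^m$. Our bounds involve the eigenvalue tail
\[
T_{K,M}=\frac1K\Bigl(\sum_{K<j\le M}\sqrt{\lambda_j}\Bigr)^2 .
\]
If $R_K=O(K^{-r})$, then $\lambda_{2j}\le R_j/j$ gives $\lambda_j=O(j^{-r-1})$. Hence, uniformly in $M$,
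\begin{equation}\label{e:tail}
T_{K,M}=O(K^{-r})\ \text{ if }r>1,\qquad T_{K,M}=O(m^2/K)\ \text{ if }r=1 .
\end{equation}
Let $H_M$ be the space of step functions on $M$ equal cells of $[0,1]$, and let $A_M$ be the orthogonal projection onto $H_M$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

\section{Principal Components under Shape Constraints}\label{s:main}

\subsection{Attaining the Karhunen--Lo\`eve rate}

\begin{thm}\label{t:main}
Assume (R1).

(a) In the size-shape geometry, for every order $k\ge0$,
\[
G_{8Km+k+1}\le C\kappa^2\bigl(m\,T_{K,M}+\kappa^2M^{-2}\bigr).
\]
The bound is attained by fits whose shape densities are bounded above and away from zero.

(b) In the $L^2$ geometry, for $k\in\{1,2\}$ and $\E\|Y^{(k)}\|_\infty^2<\infty$,
\[
G_{8Km}\le C\kappa^2\bigl(m\,T_{K,M}+M^{-2k}\,\E\|Y^{(k)}\|_\infty^2\bigr).
\]
\end{thm}

The last statement in (a) ensures that the fits are trajectories, rather than measures with atoms. The subspaces are built from the mean and covariance of $X$ and from auxiliary random vectors. No other feature of the distribution is used. Define the decay exponent of a bounded nonnegative sequence by $\operatorname{ex}(x)=\liminf_K\log(1/x_K)/\log K\in[0,\infty]$.

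\begin{cor}\label{c:rate}
(i) In either case of Theorem \ref{t:main}, if $R_K=O(K^{-r})$ for some $r>0$, then
\[
G_K=O(K^{-r}\log^{r+1}K).
\]
There is a single orthonormal sequence $\psi_1,\psi_2,\dots$ such that the spaces $V=\spn(\psi_1,\dots,\psi_K)$ attain this rate.

(ii) In the size-shape geometry, (R2) alone implies $\operatorname{ex}(G)=\operatorname{ex}(R)$.

(iii) In the size-shape geometry under (R1), if $R_K\le\epsilon\le1/2$ and $m=\lceil\frac13\log_2(1/\epsilon)\rceil$, then $G_{8Km+k+1}\le C\kappa^4m\,\epsilon^{2/3}$.
\end{cor}

Part (i) gives a nested expansion that can be truncated at any point, with the scores obtained by constrained least squares. Part (iii) applies when only one value of the unexplained variance is known. Its exponent $2/3$ cannot be improved (Section \ref{s:sharp}).

Without any ratio condition we obtain a weaker statement, in which the fitted shapes may have atoms.

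\begin{prop}\label{p:free}
In the size-shape geometry,
\[
G_{2K+k+5}\le C(M^{-1}+mM^2T_{K,M}).
\]
Consequently, $R_K=O(K^{-r})$ with $r>1$ implies $G_K=O(K^{-r/3}\log K)$.
\end{prop}

\subsection{Positive functional data in $L^2$}

For positivity in the $L^2$ geometry, the answer depends on the eigenvalues. We use a mild form of mean-square continuity.
\begin{itemize}
\item[(H)] For some $\gamma>0$, $\E\|Y-A_MY\|^2=O(M^{-\gamma})$.
\end{itemize}

\begin{thm}\label{t:pos}
Let $k=0$ and use the $L^2$ geometry.

(a) For every positive process,
\[
G_{2K+3}\le CmT_{K,M}+\E\|Y-A_MY\|^2 .
\]
Suppose that (H) holds and $R_K=O(K^{-r})$. Then $G_K=O(K^{-r}\log K)$ if $r>1$, and $G_K=O(K^{-1}\log^3K)$ if $r=1$.

(b) For every $r\in(0,1)$ there are $\delta,C_r>0$ and a process with $\delta\le Y\le1$ and $R_K=O(K^{-r})$ such that, for all large $K$,
\[
G_K\ge\exp\bigl(-C_r\sqrt{\log K}\,\log\log K\bigr).
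\]
For every $\epsilon>0$ there is also a process with $\delta\le Y\le 1$ and $R_K=O(K^{-r})$ that satisfies (H) and has $G_K\ge K^{-\epsilon}$ for all large $K$.
\end{thm}

The threshold $r=1$ corresponds to $\lambda_j\asymp j^{-2}$, the decay for Brownian motion. The processes in (b) satisfy (R1), so Theorem \ref{t:main}(a) applies to them. The two geometries measure different errors, and the comparison is between constrained and unconstrained approximation within each one. Passing to the quantile function of the shape gains one derivative. This places every process satisfying (R1) above the threshold.

\section{Estimation and Convergence}\label{s:est}

\subsection{Recovery of individual trajectories}

Let $Y_1,\dots,Y_n$ and $Y$ be independent, identically distributed positive trajectories. The first $n$ form the training sample, and $Y$ belongs to a new subject. Each is observed with additive error at the times $j/N$, $j=1,\dots,N$, where $N\ge2$.
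\begin{itemize}
\item[(A1)] The errors are i.i.d.\ with mean zero and variance $\sigma^2<\infty$, and are independent of the trajectories.
\item[(A2)] Almost surely $Y$ is $c_1$-Lipschitz and $\kappa_0\le Y\le\kappa_1$, with known $0<\kappa_0\le\kappa_1$.
\end{itemize}
Apart from the common grid and the knowledge of $\kappa_0,\kappa_1$, these conditions follow from those of Kundu and M\"uller (2024). As they do, we start from bin averages. We use $L=\lceil\sqrt N\rceil$ equal bins, and clip each average to $[\kappa_0/2,2\kappa_1]$. The resulting step function $\widehat Y$ has size $\widehat\tau$ and quantile function $\widehat Q$. It satisfies (R1) with $\kappa=4\kappa_1/\kappa_0$.

\subsection{Estimation and theory}

Let $m=\lceil\log_2N\rceil$ and $Z_i=A_M(\widehat Q_i-\id)$, where $\id(u)=u$. With $B_0$ the covariance operator of the Brownian bridge, define operators on $H_M$ by
\[
B=\kappa A_MB_0A_M,\qquad \widehat\Gamma=2\Bigl(\frac1n\sum_{i=1}^nZ_i\otimes Z_i+\omega B\Bigr),\qquad\omega=\frac{48m}{n}.
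\]
Apply the construction of Lemma \ref{l:sup} to $\widehat\Gamma$, with $K+1$ in place of $K$, to obtain a weight $s$ and a map $P$. Then apply Lemma \ref{l:knots} with $p=1$ and $\cE=\spn(A_M\id)+\operatorname{range}P$. This gives a space $\widehat W$ of dimension at most $9Km$. The two steps use only an eigendecomposition, Gaussian random vectors and a greedy choice of knots.

For the new subject, let $\widetilde Q$ be the projection of $\widehat Q$ onto the convex set
\[
\bigl\{w\in\widehat W:\ w(0)=0,\ w(1)=1,\ (2\kappa)^{-1}\le w'\le2\kappa\bigr\}.
\]
This is a quadratic program. Let $\widetilde Y$ be the positive trajectory with size $\widehat\tau$ and quantile function $\widetilde Q$.

\begin{thm}\label{t:est}
Under (A1) and (A2), with $T_{K,M}$ computed in the size-shape geometry,
\[
\E\,d^2(\widetilde Y,Y)\le C\Bigl\{m\,T_{K,M}+\frac{m^4}{K}\Bigl(\frac1n+\frac1N\Bigr)+\frac1N\Bigr\}.
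\]
The constant depends only on $\kappa_0,\kappa_1,c_1,\sigma$. The expectation includes the auxiliary randomness.
\end{thm}

Suppose that $R_K=O(K^{-r})$ with $r>1$, and that $n\ge N^{1-1/r}\log^3N$. With $K=\lceil N^{1/r}\rceil$, the error is $O(N^{-1}\log N)$ and the model has $O(N^{1/r}\log N)$ components. If $R_K\asymp K^{-r}$, then FPCA itself needs this many components up to logarithmic factors, even with known covariance and no noise.

\section{Sharpness of the Bounds}\label{s:sharp}

Theorem \ref{t:main} departs from the ideal inequality $G_K\le CR_K$ in two ways. It uses square roots of eigenvalues, and it multiplies the number of components by $m$. Both are needed.

\begin{thm}\label{t:sharp}
Use the size-shape geometry with $k=0$. The processes below satisfy $2/3\le Y\le2$.

(a) For all integers $S\ge2$ and $K\ge64\log S$, there is a process with $R_K\le S^{-3}$ and $T_{K,M}\le1/(KS^2)$ for every $M$, such that
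\[
G_D\ge\frac{1}{1536\,DS^2}\qquad\text{whenever }K\le D\le S/48 .
\]

(b) For every large integer $J$ there is a process such that, with $m=\lceil5J\log_2J\rceil$,
\[
G_{J-2}\ge\frac{cJ^3}{\log J}\bigl(m\,T_{1,M}+M^{-2}\bigr).
\]
\end{thm}

In (a), take $M\asymp S^2$ and $8Km+1\le S/48$. The two sides of Theorem \ref{t:main}(a) then differ by a factor $O(m^2)$. Taking $K=\lceil64\log S\rceil$ and $\epsilon=S^{-3}$ shows that the exponent $2/3$ in Corollary \ref{c:rate}(iii) is optimal. Part (b) shows that, already for $K=1$, the factor $m$ in the number of components cannot be replaced by $o(m/\log m)$.

\section{Discussion}\label{s:disc}

Under the ratio condition, a shape constraint costs at most logarithmic factors in polynomial rates of dimension reduction, provided that the size-shape geometry is used. For positive data the $L^2$ geometry offers no such guarantee. This gives a mathematical reason for the decomposition of Kundu and M\"uller that does not depend on interpretability.

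Several questions remain open. We do not know whether $\operatorname{ex}(G)=\operatorname{ex}(R)$ holds in the size-shape geometry without a ratio condition; Proposition \ref{p:free} retains only a third of the exponent. This matters for curves with flat stretches. Theorem \ref{t:sharp} concerns the inequality at finite $K$, and does not show that logarithms are needed in Corollary \ref{c:rate}(i). Our nested expansion is not claimed to be the greedy one computed by nested convex PCA. Finally, we have not studied the construction numerically.

\appendix
\section{Auxiliary results}

For $y\in H_M$, write $y_i$ for its value on the $i$th cell, and let $t_i$ be the midpoint of that cell. A \textit{weight} is a function $s\in H_M$ with $s\ge1$ and $\|s\|^2\le2$. Put $|y|_s=\max_i|y_i|/s_i$.

\begin{lemma}\label{l:sup}
Let $\Gamma$ be a positive semidefinite operator on $H_M$ with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, and let $\Lambda=\sum_{j>K}\sqrt{\gamma_j}$. From $\Gamma$ one can construct a weight $s$ and a random linear map $P$ of rank at most $2K$ such that
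\[
\E|Z-PZ|_s^2\le Cm\Lambda^2/K
\]
for every random $Z\in H_M$ that is independent of $P$ and satisfies $\E(Z\otimes Z)\preceq\Gamma$.
\end{lemma}

\begin{proof}
Let $\phi_j$ be orthonormal eigenfunctions and $\zeta_j=\langle Z,\phi_j\rangle$, so that $\E\zeta_j^2\le\gamma_j$. If $\Lambda=0$, take $s=1$ and the projection onto the first $K$ eigenfunctions. Otherwise, with $j$ running over the indices $j>K$ for which $\gamma_j>0$, put
\[
u=(\gamma_j^{-1/4}\zeta_j)_j,\qquad v(t)=(\gamma_j^{1/4}\phi_j(t))_j .
\]
Then, almost surely,
\begin{equation}\label{e:fac}
Z=\sum_{j\le K}\zeta_j\phi_j+\langle u,v(\cdot)\rangle,\qquad\E|u|^2\le\Lambda,\qquad\int_0^1|v|^2=\Lambda .
\end{equation}
Let $s=(1+|v|^2/\Lambda)^{1/2}$. This is a weight, and $|v|^2\le\Lambda s^2$. With independent standard Gaussian vectors $g_1,\dots,g_K$, define
\[
PZ=\sum_{j\le K}\zeta_j\phi_j+\frac1K\sum_{l=1}^K\langle g_l,u\rangle\langle g_l,v(\cdot)\rangle .
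\]
Condition on $Z$. We may assume $u\ne0$. The variable $\chi=\sum_l\langle g_l,u\rangle^2/|u|^2$ is chi-squared with $K$ degrees of freedom. Splitting $v(t_i)$ into its parts parallel and orthogonal to $u$ gives
\[
(PZ-Z)_i=(\chi/K-1)\langle u,v(t_i)\rangle+\eta_i .
\]
Given also the variables $\langle g_l,u\rangle$, each $\eta_i$ is centered Gaussian with variance at most $\chi|u|^2\Lambda s_i^2/K^2$. The expected maximum of the squares of $M$ centered Gaussian variables is at most $C\log(2M)$ times their largest variance. Since $\E(\chi/K-1)^2=2/K$ and $\E\chi=K$, we obtain
\[
\E\bigl(|Z-PZ|_s^2\,\big|\,Z\bigr)\le Cm|u|^2\Lambda/K .
\]
Now take expectations and use \eqref{e:fac}.
\end{proof}

\begin{lemma}\label{l:knots}
Let $p\in\{1,2\}$, let $s$ be a weight, and let $\cE\subset H_M$ be a linear subspace. There is a linear space $W$ of continuous piecewise linear functions, containing the affine functions, with
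\[
\dim W\le m(\dim\cE+2)+2
\]
and the following property. Let $x^{(p-1)}$ be absolutely continuous with $0<\alpha\le x^{(p)}\le\beta$ almost everywhere, and let $y\in\cE$. Then some $w\in W$ agrees with $x$ at $0$ and $1$ and satisfies
\[
\|x-w\|\le C\frac\beta\alpha\bigl(|A_Mx-y|_s+\beta M^{-p}\bigr).
\]
Moreover, $\alpha/2\le w'\le2\beta$ if $p=1$, and $w$ is convex if $p=2$.
\end{lemma}

\begin{proof}
\textit{Knots.} For a level $l\in\{1,\dots,m\}$, put $h=2^{-l}$ and $r_i=hs_i^{1/p}$. Start with the knots $0$ and $1$. Visit the midpoints in order of nondecreasing $r_i$, and accept $t_i$ as a knot if its distance from every existing knot is at least $r_i$. At the end:
\begin{itemize}
\item[(i)] an accepted $t_i$ has distance at least $r_i$ from every other knot, because later knots have radii at least $r_i$;
\item[(ii)] every midpoint $t_i$ has distance less than $r_i$ from some knot.
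\end{itemize}
Consider a gap of length $g$ between consecutive knots. If $g\ge3/M$, its closed middle third contains at least $gM/6$ midpoints. By (ii), each has $r_i>g/3$. Therefore
\[
g^{2p+1}\le6\cdot9^pM^{-1}\sum_{t_i\text{ in the gap}}r_i^{2p}.
\]
The shorter gaps contribute at most $(3/M)^{2p}\le9^ph^{2p}$ to $\sum g^{2p+1}$. Since $M^{-1}\sum_ir_i^{2p}=h^{2p}\|s\|^2$, we get
\begin{equation}\label{e:gaps}
\sum_{\text{gaps}}g^{2p+1}\le13\cdot9^p\,h^{2p}.
\end{equation}
At level $l=0$ use only the knots $0$ and $1$, with $h=1$. Then \eqref{e:gaps} still holds.

Let $W_l$ consist of the linear interpolants on the knots of level $l$ that have arbitrary values at $0$ and $1$ and, for some $y\in\cE$, the value $y_i$ at each interior knot $t_i$. The space $W=W_0+\dots+W_m$ has the stated dimension.

\textit{Choice of level.} Put $U=|A_Mx-y|_s+\beta M^{-p}$. A cell average of $x$ differs from the midpoint value by at most $\beta M^{-p}$. Hence $|y_i-x(t_i)|\le Us_i$. Let $l$ be the largest level in $\{1,\dots,m\}$ with $8U\le\alpha2^{-pl}$, and let $l=0$ if there is none. Level $m$ never qualifies, because $U\ge\alpha M^{-p}$. So level $l+1$ exists and fails the condition, which gives
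\begin{equation}\label{e:h}
h^p\le32U/\alpha .
\end{equation}

\textit{Shape and error.} Let $w\in W_l$ take the values of $x$ at $0$ and $1$ and the values $y_i$ at the interior knots. Let $w_0$ be the exact interpolant of $x$ on the same knots. If an interior knot $t_i$ bounds a gap of length $g$, then by (i)
\[
|w(t_i)-w_0(t_i)|\le Us_i=Ur_i^p/h^p\le\alpha g^p/8 .
\]
So on every gap the slopes of $w$ and $w_0$ differ by at most $\alpha g^{p-1}/4$.

If $p=1$, the slopes of $w_0$ lie in $[\alpha,\beta]$, and the claim on $w'$ follows. If $p=2$, then $x(t)-\alpha t^2/2$ is convex. The slope of $w_0$ therefore increases by at least $\alpha(g+g')/2$ between adjacent gaps of lengths $g$ and $g'$. The slope of $w$ increases by at least half as much, so $w$ is convex.

On each gap, $|x-w_0|\le\beta g^p$ and $|w_0-w|\le\alpha g^p/8$. By \eqref{e:gaps} and \eqref{e:h}, $\|x-w\|\le C\beta h^p\le C(\beta/\alpha)U$.
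\end{proof}

\section{Proofs of the main results}

\subsection{Upper bounds}

We use one preliminary step throughout. Let $x$ stand for $Y$ in the $L^2$ geometry and for $Q$ in the size-shape geometry, and put $\bar x=\E x$. Apply Lemma \ref{l:sup} to $Z=A_M(x-\bar x)$ and its covariance operator. This operator is a compression of the covariance of $X$, so its $j$th eigenvalue is at most $\lambda_j$. It has at most $M$ nonzero eigenvalues. We can therefore fix a realization of $P$ such that
\begin{equation}\label{e:U}
y=A_M\bar x+PZ,\qquad U=|A_Mx-y|_s\qquad\text{satisfy}\qquad\E U^2\le CmT_{K,M}.
\end{equation}
The function $y$ lies in the fixed space $\cE=\spn(A_M\bar x)+\operatorname{range}P$, of dimension at most $2K+1$.

Any linear space of fits is contained in an affine space through $\bar x$ once $\bar x$ is added to its span. In the size-shape geometry, $k+1$ further dimensions reproduce the size exactly.

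\begin{proof}[Proof of Theorem \ref{t:main}]
For (b), apply Lemma \ref{l:knots} with $p=k$. The space $W+\spn(\bar x)$ has dimension at most $m(2K+3)+3\le8Km$. The fit $w$ lies in $\cC$, and
\[
\|Y-w\|\le C\kappa\bigl(U+\|Y^{(k)}\|_\infty M^{-k}\bigr).
\]
Square, take expectations and use \eqref{e:U}.

For (a), we have $Q'=1/f(Q)$ almost everywhere. So the ratio of the extreme values of $Q'$ is $\kappa(Y)$. Since $\int Q'=1$, also $Q'\le\kappa(Y)$. Lemma \ref{l:knots} with $p=1$ gives a fit with $w(0)=0$, $w(1)=1$ and slopes bounded above and away from zero. Hence
\begin{equation}\label{e:path}
\dist(Q,W\cap\cQ)\le\min\bigl\{1,\ C\kappa(Y)\bigl(U+\kappa(Y)/M\bigr)\bigr\},
\end{equation}
where the bound $1$ holds because $\id\in W\cap\cQ$. Conclude as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rate}]
(i) Taking $K=M$ in Theorem \ref{t:main} gives $G_D=O(D^{-2}\log^2D)$. This settles $r\le1$. For $r>1$, take $m=\lceil r\log_2(2K)\rceil$ and use \eqref{e:tail}. A space of dimension $O(K\log K)$ then has error $O(K^{-r}\log K)$. Choosing $K\asymp D/\log D$ gives the rate for $G_D$.

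For the nested statement, choose spaces $V_i$ of dimension at most $2^i$ that attain the rate. The sum $V_0+\dots+V_i$ has dimension less than $2^{i+1}$. Orthonormalize these spaces in order.

(ii) Inequality \eqref{e:path} does not use (R1). For every $t\ge1$ it gives
\[
G_{8Km+k+1}\le Ct^2\bigl(mT_{K,M}+t^2M^{-2}\bigr)+\Pr(\kappa(Y)>t).
\]
With $t=K^\epsilon$ and (R2), the last term decays faster than every power of $K$. Taking $K=M$ and letting $\epsilon\downarrow0$ shows $\operatorname{ex}(R)\ge\operatorname{ex}(G)\ge2$. For any $1<r<\operatorname{ex}(R)$, the choice of $m$ in (i) then shows $\operatorname{ex}(G)\ge r-4\epsilon$. Let $\epsilon\downarrow0$ and $r\uparrow\operatorname{ex}(R)$.

(iii) By Cauchy--Schwarz, $T_{K,M}\le MR_K$. Here $\epsilon^{-1/3}\le M\le2\epsilon^{-1/3}$, and Theorem \ref{t:main}(a) gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:free}]
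The function $A_MQ$ is nondecreasing, and $\|Q-A_MQ\|^2\le1/M$. Define $\Phi\in H_M$ by $\Phi_i=\sum_{j<i}(s_j+s_{j+1})$. By \eqref{e:U}, $y+U\Phi$ is nondecreasing. Since $\Phi\le3M$ and $s\le2M$, it is uniformly within $e=5MU$ of $A_MQ$. Thus
\[
w=(y+U\Phi+e)/(1+2e)
\]
belongs to $\cQ$ and is uniformly within $4e$ of $A_MQ$. It lies in $\cE+\spn(\Phi,1,\bar x)$, which has dimension at most $2K+4$. This proves the inequality. For the rate, take $M\asymp K^{r/3}$ and use \eqref{e:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pos}(a)]
The function $w=y+Us$ satisfies $0\le w-A_MY\le2Us$. It is therefore positive, and
\[
\|Y-w\|^2\le\|Y-A_MY\|^2+8U^2 .
\]
It lies in $\cE+\spn(s,\bar x)$, of dimension at most $2K+3$. Apply \eqref{e:U}. For the rates, take $M\asymp K^{r/\gamma}$ and use \eqref{e:tail}.
\end{proof}

\subsection{Proof of Theorem \ref{t:pos}(b)}

Constants in this proof may depend on $r$ and $\epsilon$. Choose $\theta\in(r,1)$ and $\delta\in(0,1/4)$ such that $\theta(1-h_2(2\delta))>r$, where $h_2$ is the binary entropy in bits.

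\textit{One scale.} For a large integer $\nu$, put $q=2^\nu$, $M_\nu=q^\nu$ and $\ell=\lfloor\theta\nu^2\rfloor$, so that $\nu\le\ell<q$. We use the polynomial design of Nisan and Wigderson (1994). Fix a set $\mathcal A$ of $\ell$ elements in the field $\mathbb F_q$. For each of the $M_\nu$ polynomials $b$ of degree less than $\nu$, let
\[
S_b=\{(a,b(a)):a\in\mathcal A\}.
\]
Two distinct sets $S_b$ share fewer than $\nu$ points. Label the $M_\nu$ cells of $[0,1]$ by these polynomials.

Attach independent uniform signs $\varepsilon_z$ to the points $z\in\mathcal A\times\mathbb F_q$. Let $\Theta_b$ be the fraction of negative signs in $S_b$. Let $L_\nu$ be the step function with values $\Theta_b-\delta$, and put $Y_\nu=\max(L_\nu,\delta)$. Then $\delta\le Y_\nu\le1$. The function $L_\nu$ lies in a fixed linear space of dimension at most $\ell q+1\le4^\nu$. The binomial tail bound gives
\begin{equation}\label{e:clip}
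\E\|Y_\nu-L_\nu\|^2\le\Pr(\Theta_b<2\delta)\le2^{-\ell(1-h_2(2\delta))}\le2M_\nu^{-r}.
\end{equation}

Now let $w$ be any nonnegative random function in a fixed linear space of dimension at most $M_\nu^{1-\theta}/2$. For large $\nu$, the difference $w-L_\nu$ lies in a fixed space of dimension at most $M_\nu^{1-\theta}$. Let $\Pi$ be the orthogonal projection onto that space. Consider the random step function with values
\[
h_b=\prod_{z\in S_b}(1+\varepsilon_z)=2^\ell\,\mathbf 1\{\Theta_b=0\}.
\]
We have $\E\langle h,w\rangle\ge0$ and $\E\langle h,L_\nu\rangle=-\delta$. By Cauchy--Schwarz,
\begin{equation}\label{e:cert}
\delta^2\le\E\|\Pi h\|^2\ \E\|w-L_\nu\|^2 .
\end{equation}
Expand each $h_b$ into monomials in the signs. Write $h=h'+h''$, where $h'$ contains the monomials of degree less than $\nu$. Then
\[
\E\|h'\|^2=\sum_{j<\nu}\binom\ell j\le\ell^\nu .
\]
No monomial of degree at least $\nu$ occurs in two different cells. So the variables $h''_b$ are mutually orthogonal, and each has second moment at most $2^\ell$. For every unit vector $\phi\in L^2[0,1]$ it follows that
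\[
\E\langle h'',\phi\rangle^2\le2^\ell/M_\nu\le M_\nu^{\theta-1}.
\]
Thus $\E\|\Pi h''\|^2\le1$. The two parts involve different monomials, so $\E\|\Pi h\|^2\le\ell^\nu+1\le2\ell^\nu$. Since $\ell^\nu=M_\nu^{o(1)}$, \eqref{e:clip} and \eqref{e:cert} give, for large $\nu$,
\begin{equation}\label{e:one}
\E\|w-Y_\nu\|^2\ge\delta^2/(8\ell^\nu).
\end{equation}

\textit{All scales.} Fix $\eta\ge0$ and a large $\nu_0$. Let $Y=Y_\nu$ with probability $\pi_\nu\propto4^{-\nu}M_\nu^{-\eta}$, for $\nu\ge\nu_0$.

To bound $R_K$, take the sum of the spaces $H_{M_\nu}$ with $M_\nu\le K/2$ and of the spaces containing the $L_\nu$ with $4^\nu\le K/4$. The former are nested, so the total dimension is at most $K/2+K/3$. By \eqref{e:clip},
\[
R_K\le\sum_{\nu:\,M_\nu>K/2}2\pi_\nu M_\nu^{-r}+\sum_{\nu:\,4^\nu>K/4}\pi_\nu=O(K^{-r}).
\]
To bound $G_K$, take the least $\nu$ with $M_\nu^{1-\theta}\ge2(K+1)$. Then $\nu=O(\sqrt{\log K})$ and $M_\nu=K^{1/(1-\theta)+o(1)}$. By \eqref{e:one},
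\[
G_K\ge\pi_\nu\delta^2/(8\ell^\nu)\ge M_\nu^{-\eta}\exp(-C\nu\log\nu).
\]
The choice $\eta=0$ proves the first claim. The choice $\eta=\epsilon(1-\theta)/2$ gives $G_K\ge K^{-\epsilon}$ for large $K$. In that case (H) holds, because
\[
\E\|Y-A_MY\|^2\le\sum_{\nu:\,M_\nu>M}\pi_\nu=O(M^{-\eta}).\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{t:est}}

Constants here may depend on $\kappa_0,\kappa_1,c_1,\sigma$.

\textit{Step 1: individual errors.} Given $Y$, the bin averages are independent. Each bin contains at least $N/(2L)$ design points. Before clipping, an average has variance at most $2\sigma^2L/N$. Its mean lies in $[\kappa_0,\kappa_1]$ and is within $c_1/L$ of $Y$ on the bin. Clipping does not increase the variance, and moves the mean by at most $2/\kappa_0$ times the variance. So the conditional bias of $\widehat Y$ is uniformly $O(N^{-1/2})$. Summing variances over bins gives
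\[
\E\Bigl(\int_{t'}^t(\widehat Y-Y)\Bigr)^2\le C|t-t'|/N .
\]
In particular, $\E(\widehat\tau-\tau)^2\le C/N$. Both sizes are at least $\kappa_0/2$. Hence the error $\Delta_F=\widehat F-F$, which vanishes at $0$, satisfies
\begin{equation}\label{e:F}
\E\{\Delta_F(t)-\Delta_F(t')\}^2\le C|t-t'|/N .
\end{equation}
For $\Delta=\widehat Q-Q$ we have
\[
\Delta(\widehat F(t))=Q(F(t))-Q(\widehat F(t))=-\Delta_F(t)\int_0^1Q'\bigl((1-z)F(t)+z\widehat F(t)\bigr)\,dz .
\]
By (A2), the integral is bounded and Lipschitz in $t$, and $\widehat F$ is bi-Lipschitz, all with deterministic constants. Changing variables to $u=\widehat F(t)$ and using \eqref{e:F} gives $\E\|\Delta\|^2\le C/N$. The same substitution gives, for every $l\ge0$,
\begin{equation}\label{e:Q}
\E\|\Delta-A_{2^l}\Delta\|^2\le2^l\,\E\iint_{|u-u'|\le2^{-l}}\{\Delta(u)-\Delta(u')\}^2\,du\,du'\le\frac{C2^{-l}}N .
\end{equation}

\textit{Step 2: $\widehat\Gamma$ dominates the second moment.} Put $\Sigma=\E(Z_1\otimes Z_1)$. The operator $B_0$ has eigenvalues $(\pi j)^{-2}$ in the sine basis. By Cauchy--Schwarz, $x\otimes x\preceq\|x'\|^2B_0$ whenever $x(0)=x(1)=0$. Since $\|\widehat Q_i'-1\|^2\le\kappa$, we get $Z_i\otimes Z_i\preceq B$. Also $B$ is positive definite on $H_M$, and $\operatorname{tr}B^{1/2}\le Cm$.

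If $\omega>1$, then $\widehat\Gamma\succeq B\succeq\Sigma$. Otherwise we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It implies that the average of $n$ independent positive semidefinite $M\times M$ matrices, each with mean $I$ and norm at most $\rho$, dominates $I/2$ except with probability at most $Me^{-n/(8\rho)}$. Apply this to
\[
(\Sigma+\omega B)^{-1/2}(Z_i\otimes Z_i+\omega B)(\Sigma+\omega B)^{-1/2},\qquad\rho=2/\omega .
\]
In both cases,
\begin{equation}\label{e:dom}
\Pr(\widehat\Gamma\succeq\Sigma)\ge1-Me^{-3m}\ge1-M^{-2}.
\end{equation}

\textit{Step 3: the tail of $\widehat\Gamma$.} Let $\widehat\Lambda$ be the sum of the square roots of the eigenvalues of $\widehat\Gamma$ beyond the first $K+1$. Write $\widehat\Gamma=2\mathsf M\mathsf M^*$, where
\[
\mathsf M=\bigl[\,n^{-1/2}Z_1,\dots,n^{-1/2}Z_n,\ \sqrt\omega B^{1/2}\,\bigr].
\]
The sum of the singular values of $\mathsf M$ beyond the first $K+1$ is its distance, in the nuclear norm $\|\cdot\|_*$, from the operators of rank at most $K+1$ (Mirsky, 1960). Decompose
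\[
Z_i=A_M(\E Q-\id)+A_M(Q_i-\E Q)+A_M\Delta_i .
\]
Apply \eqref{e:fac} to the middle term, with its own covariance operator. The first term and the $K$ leading eigenfunctions contribute rank at most $K+1$. Three parts of $\mathsf M$ remain.
\begin{itemize}
\item The columns $n^{-1/2}\langle u_i,v(\cdot)\rangle$ form a product of two operators. Their squared Hilbert--Schmidt norms are $\Lambda$ and $n^{-1}\sum_i|u_i|^2$. So this part has $\E\|\cdot\|_*^2\le\Lambda^2\le KT_{K,M}$.
\item For the columns $n^{-1/2}A_M\Delta_i$, write $A_M=A_1+\sum_{l=1}^m(A_{2^l}-A_{2^{l-1}})$. The $l$th piece has rank at most $2^l$. By \eqref{e:Q}, its expected squared Hilbert--Schmidt norm is at most $C2^{-l}/N$. So this part has $\E\|\cdot\|_*^2\le Cm^2/N$.
\item The last block has squared nuclear norm $\omega(\operatorname{tr}B^{1/2})^2\le Cm^3/n$.
\end{itemize}
Therefore
\begin{equation}\label{e:Lam}
\E\widehat\Lambda^2\le C\bigl(KT_{K,M}+m^2/N+m^3/n\bigr).
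\end{equation}

\textit{Step 4: the new subject.} Condition on a training sample with $\widehat\Gamma\succeq\Sigma$. Lemma \ref{l:sup} applies to $Z=A_M(\widehat Q-\id)$. Lemma \ref{l:knots}, with $x=\widehat Q$ and $y=A_M\id+PZ$, gives an element of the convex set that defines $\widetilde Q$. So the conditional mean of $\|\widetilde Q-\widehat Q\|^2$ is at most $C(m\widehat\Lambda^2/K+M^{-2})$. For any other training sample the distance is at most $1$. Combine \eqref{e:dom}, \eqref{e:Lam}, Step 1 and $M\ge N$. \hfill$\square$

\subsection{Proof of Theorem \ref{t:sharp}}

We construct random quantile functions with slopes in $[1/2,3/2]$, and let $Y$ be the corresponding density. The size is then constant, so only the shape matters.

For an interval $I$, let $\chi_I$ be the symmetric triangular probability density on $I$. Define the linear functional $\sigma_I(w)=-\int w\chi_I'$. It equals the slope of $w$ if $w$ is affine on $I$, and
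\begin{equation}\label{e:sig}
|\sigma_I(w)|^2\le16|I|^{-3}\int_Iw^2 .
\end{equation}
If $w$ is nondecreasing, then $\sigma_I(w)=\int\chi_I\,dw$. This lies between $0$ and $2/|I|$ times the increase of $w$ over $I$.

\textit{(a)} Split $[0,1]$ into $S$ equal cells. For $y\in\R^S$, let $Q_y$ start at $0$ and have slopes $1+y_b$ and $1-y_b$ on the left and right halves of cell $b$. Then
\[
\|Q_y-Q_{y'}\|^2=|y-y'|^2/(12S^3).
\]
Since $K\ge64\log S$, Hoeffding's inequality for random sign vectors gives unit vectors $c_1,\dots,c_S\in\R^K$ with $|\langle c_i,c_b\rangle|\le1/4$ for $i\ne b$. Put $z^i_b=-2\langle c_i,c_b\rangle$ and $y^i=z^i+2e_i$, where $e_i$ is the $i$th coordinate vector. All entries of $y^i$ lie in $[-1/2,1/2]$. Let $Q=Q_{y^i}$ with $i$ uniform.

The vectors $z^i$ span at most $K$ dimensions, and $2e_i$ has second moment matrix $4I/S$. By the min-max principle, $\lambda_{K+1}\le1/(3S^4)$. At most $S$ eigenvalues are nonzero. This gives the bounds on $R_K$ and $T_{K,M}$.

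Let $w_1,\dots,w_S\in\cQ$ lie in an affine space of dimension at most $D$. Let $\sigma_b$ be the functional for the left half of cell $b$. The matrix
\[
\Xi_{ib}=\sigma_b(w_i)-1-z^i_b
\]
has rank at most $D+K+1\le3D$, and its diagonal entries are at least $1$. We use the trace-rank inequality $(\operatorname{tr}\Xi)^2\le\operatorname{rank}(\Xi)\|\Xi\|_F^2$, as in Alon (2009). It gives $\|\Xi\|_F^2\ge S^2/(3D)\ge16S$. Hence $\|\Xi-2I\|_F\ge\|\Xi\|_F/2$. The entries of $\Xi-2I$ are $\sigma_b(w_i-Q_{y^i})$, so by \eqref{e:sig}
\[
\frac1S\sum_i\|w_i-Q_{y^i}\|^2\ge\frac{\|\Xi-2I\|_F^2}{128S^4}\ge\frac1{1536DS^2}.
\]

\textit{(b)} Put $\Omega=J^5$, $a=(34J)^2$ and $t=\Omega^{2-2J}$. For large $J$ we have $\Omega\ge2a$. Split $[0,1]$ into $J$ equal blocks, and split block $l$ into $N_l=\Omega^{J-l}$ equal cells. For $y\in\R^J$, let $Q_y$ start at $0$ and have slopes $1+y_l$ and $1-y_l$ on the two halves of each cell in block $l$. Then
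\[
\|Q_y-Q_{y'}\|^2=\sum_l\frac{(y_l-y'_l)^2}{12J^3N_l^2}.
\]
Put $z^j_l=a^{j-l}/2$ and $y^j_l=z^j_l\,\mathbf 1\{l\ge j\}$. For $j=1,\dots,J$, let $Q=Q_{y^j}$ with probability $\pi_j=c_0\Omega^{2-2j}$. The normalizing constant $c_0$ lies in $[1/2,1]$. The functions $Q_{z^j}$ lie on a line, so
\[
R_1\le\frac t{48J^3}\sum_{l<j}(a/\Omega)^{2(j-l)}\le CtJ^{-8}.
\]
At most $J$ eigenvalues are nonzero, so $T_{1,M}\le JR_1$. Also $M^{-2}\le tJ^{-10}$. Hence
\begin{equation}\label{e:small}
mT_{1,M}+M^{-2}\le CtJ^{-6}\log J .
\end{equation}

Let $\sigma_l$ be the average of the functionals $\sigma_I$ over the left half-cells in block $l$. Then $\sigma_l(Q_y)=1+y_l$. By \eqref{e:sig}, $|\sigma_l(w)|\le12J^{3/2}N_l\|w\|$. For $w\in\cQ$ we also have $0\le\sigma_l(w)\le4J$.

Put $\eta=1/(48J^{3/2})$. Suppose that $w_1,\dots,w_J\in\cQ$ satisfy
\[
\sum_j\pi_j\|w_j-Q_{y^j}\|^2\le\eta^2t/2 .
\]
Then $\|w_j-Q_{y^j}\|\le\eta\Omega^{j-J}$. The matrix $\Xi_{jl}=\sigma_l(w_j)-1$ therefore satisfies $|\Xi_{jl}-y^j_l|\le\Omega^{j-l}/4$. Consequently,
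\[
\Xi_{jj}\ge1/4,\qquad|\Xi_{jl}|\le a^{j-l}\ \text{ for }l>j,\qquad|\Xi_{jl}|\le4J\ \text{ for }l<j .
\]
In each row of the similar matrix with entries $a^{(l-j)/2}\Xi_{jl}$, the absolute off-diagonal entries sum to at most $(4J+1)/(34J-1)<1/4$. By diagonal dominance, $\Xi$ has rank $J$. So the $w_j$ cannot lie in an affine space of dimension $J-2$, and
\[
G_{J-2}\ge\eta^2t/2=ctJ^{-3}.
\]
Comparing with \eqref{e:small} completes the proof. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \textit{Combin. Probab. Comput.} 18, 3--15.

Alon, N., Lee, T., Shraibman, A. and Vempala, S. (2013). The approximate rank of a matrix and its algorithmic applications. \textit{Proc. 45th ACM Symposium on Theory of Computing}, 675--684.

Bigot, J., Gouet, R., Klein, T. and L\'opez, A. (2017). Geodesic PCA in the Wasserstein space by convex PCA. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 53, 1--26.

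Budzinskiy, S. (2023). Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors. arXiv:2308.16097.

Campbell, S. and Wong, T.-K. L. (2024). Efficient convex PCA with applications to Wasserstein GPCA and ranked data. arXiv:2211.02990.

Cazelles, E., Seguy, V., Bigot, J., Cuturi, M. and Papadakis, N. (2018). Geodesic PCA versus log-PCA of histograms in the Wasserstein space. \textit{SIAM J. Sci. Comput.} 40, B429--B456.

DeVore, R., Petrova, G., Siegel, J. W. and Wojtaszczyk, P. (2026). Constrained Kolmogorov widths. arXiv:2606.28587.

Hsing, T. and Eubank, R. (2015). \textit{Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators}. Wiley.

Konovalov, V. N. and Leviatan, D. (2003). Shape preserving widths of Sobolev-type classes of $s$-monotone functions on a finite interval. \textit{Israel J. Math.} 133, 239--268.

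Krieg, D. and Ullrich, M. (2021). Function values are enough for $L_2$-approximation. \textit{Found. Comput. Math.} 21, 1141--1151.

Kundu, P. and M\"uller, H.-G. (2024). Decomposition-based intrinsic modeling of shape-constrained functional data. arXiv:2406.12817.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \textit{Quart. J. Math.} 11, 50--59.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. \textit{J. Comput. System Sci.} 49, 149--167.

Pegoraro, M. and Beraha, M. (2022). Projected statistical methods for distributional data on the real line with the Wasserstein metric. \textit{J. Mach. Learn. Res.} 23(37), 1--59.

Petersen, A. and M\"uller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. \textit{Ann. Statist.} 44, 183--218.

Song, G.-J. and Ng, M. K. (2020). Nonnegative low rank matrix approximation for nonnegative matrices. \textit{Appl. Math. Lett.} 105, 106300.

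Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. \textit{Proc. 18th Conference on Learning Theory}, 545--560.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} 12, 389--434.

Xu, P., Zhu, C., Kim, Y.-H. and Chen, X. (2026). Another look at log-PCA for probability measures: a dynamical formulation and statistical convergence. arXiv:2606.17196.

}
\end{document}
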